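# Exact and Rate-Optimal Randomization Inference of Heterogeneous Treatment Effects under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the direct effect of a treatment, at a given exposure value, is the same for all $N$ units of a network. Owusu (2023) proposes a test with assignment-dependent focal units and states an asymptotic validity theorem. We construct a test of this kind that is valid in every finite population and detects heterogeneity at the minimax rate, whether or not the common effect is known. Consider a threshold exposure mapping with overlap, under Bernoulli or complete randomization. On every network of maximal degree $d$, the test has high power once the two potential outcome distributions are at Cramér–von Mises distance of order $N^{-1/2}+d/N$ from a location shift. This rate is optimal, and it is faster than the rate $\sqrt{d/N}$ at which those distributions can be estimated. For arbitrary neighborhood exposure mappings the same test attains $\sqrt{d/N}$, which is then optimal. The results hold for the Kolmogorov–Smirnov distance, up to a logarithmic factor, with unrestricted outcomes.

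*JEL Classification:* C12, C14, C21

## 1 Introduction

When experimental units interact, the outcome of one unit may depend on the treatments of its neighbors. A natural question is then whether a unit's own treatment has the same effect for everyone once exposure to others is held fixed. This hypothesis is not sharp. It restricts only the potential outcomes at one exposure value, and the common effect is usually unknown.

Owusu (2023) introduced this problem and proposed letting the focal units change from one randomized assignment to the next. His main result, Theorem 1, asserts asymptotic size control. It does not say which departures from the null can be detected. This paper replaces it with a finite-sample guarantee on both size and power, and shows that the power guarantee cannot be improved in order.

Finite-sample validity alone is already available. It follows from conditioning (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022) or from the pairwise comparisons of Zhong (2024), the work closest to ours; see also Liu et al. (2026). Much less is known about power. Puelz et al. (2022) and Owusu (2023) study it under a stylized model for the distribution of the statistic. Gao et al. (2026) give a minimax analysis of a different problem, testing the exposure mapping itself.

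Rates are better understood for estimation. With a tailored design, Kandiros et al. (2024) estimate a direct effect at rate $\sqrt{d/N}$ on $d$-regular networks. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax bounds for estimation. Li and Wager (2022) and Park and Wager (2026) obtain root-$N$ rates under graph-limit conditions, for a direct effect averaged over exposures. We know of no earlier minimax separation rate for the hypothesis studied here.

We make three contributions.

First, we construct a finite-sample valid test that attains the rate $N^{-1/2}+d/N$ for threshold exposure mappings on every network. Thus the rate of an experiment without interference is retained for degrees up to order $\sqrt N$. We borrow the calibration from Zhong (2024). What is new is the choice of focal units, the statistic, and the power analysis.

Second, we show that an unknown common effect does not change the rate. No confidence interval for it, and no continuity of the outcome distributions, is needed.

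Third, we prove matching lower bounds for all tests. For exposures that depend on the number of treated neighbors, and $1\ll d\lesssim\sqrt N$, we obtain a necessary and sufficient condition for root-$N$ testing on all $d$-regular networks.

Section 2 states the problem. Section 3 gives the procedure and the main results. Section 4 discusses computation, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\mathbb I\{\cdot\}$ for an indicator, and $\triangle$ for symmetric difference. For $\mathbf t\in\{0,1\}^N$, the vector $\mathbf t^{ij}$ is $\mathbf t$ with entries $i$ and $j$ exchanged, and $t(M)=\sum_{l\in M}t_l$. The relation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

## 2 Framework

### 2.1 Setup

The units are the vertices of a fixed simple undirected network with adjacency matrix $\mathbf A$. Unit $i$ has neighborhood $\mathcal N_i$ and degree $d_i$, and $d=\max\{1,d_1,\dots,d_N\}$. The assignment $\mathbf T^{obs}\in\{0,1\}^N$ is drawn from a known design, and $\mathbf T$ denotes a generic draw. Potential outcomes are fixed, and we observe $Y_i^{obs}=Y_i(\mathbf T^{obs})$.

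**Assumption 1 (Neighborhood Exposure Mapping).** There are known functions $\pi_i$ on $\{0,1\}^N$, each depending only on $(t_j)_{j\in\mathcal N_i}$, such that $Y_i(\mathbf t)=Y_i(t_i,\pi_i(\mathbf t))$.

Fix an exposure value $\pi_k$ and write $y_i(t)=Y_i(t,\pi_k)$. Following Owusu (2023), we call $\mathcal S(\mathbf t)=\{i:\pi_i(\mathbf t)=\pi_k\}$ the set of *super-focal units*. The next two assumptions are not needed for validity.

**Assumption 2 (Design).** Treatments are i.i.d. Bernoulli$(p)$, or completely randomized with treated fraction $p$, where $0<\zeta\le p\le1-\zeta$.

**Assumption 3 (Overlap).** $\Pr(\pi_i(\mathbf T)=\pi_k)\ge\eta>0$ for all $i$.

Assumption 3 is implied by Assumption 4(ii) of Owusu (2023). We do not require overlap at every assignment, as his Assumption 3 does.

We call $\pi_k$ a *count exposure* if there are sets of integers $E_i$ such that
$$\pi_i(\mathbf t)=\pi_k\iff t(\mathcal N_i)\in E_i .$$
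It is an *interval exposure* if each $E_i$ is an interval. Thresholds on the number or fraction of treated neighbors are interval exposures, and so are exact counts. The leading example is the *majority rule* $E_i=\{x:x>d_i/2\}$. Under Bernoulli$(1/2)$ assignment it satisfies Assumption 3 with $\eta=1/4$ on every network without isolated units.

### 2.2 The Testing Problem

For a nonempty set $\Theta\subseteq\mathbb R$, consider
$$H_0^\Theta:\quad\text{there is }\tau\in\Theta\text{ such that } y_i(1)-y_i(0)=\tau\ \text{ for all } i\in[N].$$
A known effect corresponds to a singleton, and an unknown effect to $\Theta=\mathbb R$.

Heterogeneity that leaves the marginal distributions unchanged can be undetectable even without interference (Gao et al., 2026, Corollary 3.3). We therefore measure departures from the null through the marginals. Let $F_t(y)=N^{-1}\sum_i\mathbb I\{y_i(t)\le y\}$ and
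$$\Delta=\inf_{\tau\in\Theta}\|F_1(\cdot+\tau)-F_0\| .$$
We treat two norms at once, each with an associated factor $\ell_N$.

- **Cramér–von Mises (CvM).** All $y_i(t)$ lie in $[0,1]$, $\|g\|^2=\frac13\int_{-1}^2g(y)^2dy$, and $\ell_N=1$.
- **Kolmogorov–Smirnov (KS).** Outcomes are unrestricted, $\|g\|=\sup_y|g(y)|$, and $\ell_N=\log_2(2N)$.

Two examples explain why a new procedure is needed.

**Example 1 (Consistency does not imply size control).** Theorem 1 of Owusu (2023) asserts that his Procedure 1 is asymptotically valid for any consistent non-negative statistic that converges under the null to the lower end of its support. In this generality the assertion fails.

Take $N/2$ disjoint edges. Let a unit's exposure be its neighbor's treatment, with $\pi_k=1$. Allocate $N/8$ edges at random to each of the four treatment patterns. His Assumptions 1–3 hold. On a set $\mathcal U$ of focal units use
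$$z=|\text{difference in means on }\mathcal U|+N^{-2}\max\{|\mathcal U|-N/4,\,0\}.$$
The second term is at most $1/N$, so it does not affect consistency. Let all outcomes be zero. The observed statistic uses $\mathcal U=\mathcal S(\mathbf t^{obs})$ and equals $1/(4N)\to0$. Every other assignment $\mathbf t$ uses the strictly smaller set $\mathcal S(\mathbf t)\cap\mathcal S(\mathbf t^{obs})$ and gives a strictly smaller statistic. The p-value is thus at most the reciprocal of the number of focal assignments. With his tuning parameter $\epsilon=2$ this number diverges, so the size tends to one. The example concerns the general theorem, and does not show that his three recommended statistics over-reject.

**Example 2 (Selection noise).** Take disjoint cliques of size $d+1$ with $d$ even, the majority rule, and Bernoulli$(1/2)$ assignment. With probability of order $d^{-1/2}$, a clique has exactly $d/2+1$ treated units. All of its controls are then super-focal, and none of its treated units is. Cliques are independent, so the mean-zero contrast $N^{-1}\sum_{i\in\mathcal S(\mathbf T)}(2T_i-1)$ has variance at least of order $\sqrt d/N$. The Horvitz–Thompson difference of distribution functions inherits this variance, even when all outcomes are equal.

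## 3 The Testing Procedure: Randomization Inference

### 3.1 Focal Units and the Test Statistic

The construction has three steps and a tuning parameter $q\in(0,1)$.

**Step 1: Matching of Units.** For $i\ne j$, let
$$\varrho_{ij}=\Pr\big(T_i\ne T_j,\ \pi_i(\mathbf T)=\pi_i(\mathbf T^{ij})=\pi_k\big),\qquad m_{ij}=|(\mathcal N_i\triangle\mathcal N_j)\setminus\{i,j\}| .$$
Call $\{i,j\}$ *admissible* if $\min(\varrho_{ij},\varrho_{ji})\ge q$. Among admissible pairs of unmatched units, match one with the smallest $m_{ij}$, breaking ties by a fixed rule. Repeat until no such pair remains. Let $\mathcal P$ be the set of matched units and $i'$ the partner of $i$. The matching uses neither the realized assignment nor the outcomes.

**Step 2: Selection of Focal Units.** For $i\in\mathcal P$, define
$$w_i(\mathbf t)=\frac{\mathbb I\{t_i\ne t_{i'},\ \pi_i(\mathbf t)=\pi_i(\mathbf t^{ii'})=\pi_k\}}{\varrho_{ii'}},\qquad W_i(\mathbf t)=(2t_i-1)\,w_i(\mathbf t).$$
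Then $0\le w_i\le1/q$ and $\mathbb Ew_i(\mathbf T)=1$. The focal units for comparing two assignments are
$$\mathcal U(\mathbf t,\mathbf t')=\{i\in\mathcal P:w_i(\mathbf t)w_i(\mathbf t')>0\}\subseteq\mathcal S(\mathbf t)\cap\mathcal S(\mathbf t').$$

**Step 3: The Test Statistic.** Let $\mathbf T,\mathbf T'$ be independent draws from the design, and put $h_i=w_i(\mathbf T)w_i(\mathbf T')$. Define the fixed matrix
$$G_{ij}=\mathbb E[h_ih_j]=\big(\mathbb E[w_i(\mathbf T)w_j(\mathbf T)]\big)^2 .$$
For $a\in\mathbb R^{\mathcal P}$, let $|a|_G=(a^\top Ga)^{1/2}$. For a function $a:\mathbb R\to\mathbb R^{\mathcal P}$, let $\|a\|_G$ be the CvM or KS norm of $y\mapsto|a(y)|_G$. Both are seminorms. For $\mathbf r\in\mathbb R^N$, the statistic is
$$z(\mathbf t,\mathbf t';\mathbf r)=\Big\|\big(W_i(\mathbf t)\,w_i(\mathbf t')\,\mathbb I\{r_i\le\cdot\}\big)_{i\in\mathcal P}\Big\|_G .$$
It depends on $r_i$ only for $i\in\mathcal U(\mathbf t,\mathbf t')$.

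> **Procedure 1 (Matched Randomization Test of $H_0^\Theta$).**
>
> 1. Compute the matching, the weights and $G$.
> 2. Draw $\mathbf T^{(1)},\dots,\mathbf T^{(B)}$ from the design, independently of one another and of $\mathbf T^{obs}$.
> 3. For $\tau\in\Theta$, set $r_i^\tau=Y_i^{obs}-\tau T_i^{obs}$ and
> $$L(\tau)=\sum_{b=1}^B\mathbb I\big\{z(\mathbf T^{(b)},\mathbf T^{obs};\mathbf r^\tau)\ge z(\mathbf T^{obs},\mathbf T^{(b)};\mathbf r^\tau)\big\}.$$
> 4. Report $pval=\max_{\tau\in\Theta}\,(1+2L(\tau))/(B+1)$.

The matching removes the noise in Example 2. For a count exposure, exchanging the treatments of $i$ and $i'$ affects at most $m_{ii'}$ other units. Greedy matching ensures that admissible units matched later have neighborhoods at distance at least $m_{ii'}$ from that of $i$, which makes their covariances with $W_i$ small. The two effects offset each other on every network (Lemma 2).

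The matrix $G$ handles a second difficulty. If $G$ had all entries equal to one, $z$ would be a weighted two-sample statistic. The focal units can be unrepresentative by a margin of order $\sqrt{d/N}$, and this error could cancel the signal. Our statistic instead averages squared contrasts over the subsamples selected by fresh randomizations. Lemma 5 shows that cancellation across these subsamples is unlikely once the signal is large relative to $d/N$.

Pairing by network position has earlier uses, in design (Jagadeesan et al., 2020) and in regression (Auerbach, 2022). Maximizing a p-value over $\tau$ is standard (Ding et al., 2016).

### 3.2 Size and Power

Let $\kappa=\max_i|\{j\ne i:\varrho_{ij}<q\}|$. Under overlap, this number is small.

**Proposition 1.** *Suppose Assumptions 1–3 hold, $d\le\zeta N/2$, and $q\le\zeta^2\eta/8$. Then $\varrho_{ij}\ge q$ whenever $i$ and $j$ are not neighbors, so $\kappa\le d$. For an interval exposure, $\kappa$ is bounded by a constant depending only on $\zeta$ and $\eta$.*

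**Theorem 1 (Finite-Sample Validity and Power).** *Suppose Assumption 1 holds, and let $\alpha,\beta\in(0,1)$.*

*(a) For every design and all $N$, $B$ and $q$, we have $\Pr(pval\le\alpha)\le\alpha$ under $H_0^\Theta$.*

*(b) Suppose also that Assumptions 2–3 hold, $q\le\zeta^2\eta/8$, and $B\ge2/\alpha$. There is a constant $C=C(\zeta,\eta,q,\alpha,\beta)$ such that, for every $N$, every network and all potential outcomes,*
$$\Delta\ge C\delta_N\quad\Longrightarrow\quad\Pr(pval\le\alpha)\ge1-\beta,$$
*where*
$$\delta_N=\begin{cases}\ell_N/\sqrt N+d/N&\text{for an interval exposure,}\\[2pt] \ell_N\sqrt{(1+\kappa)/N}+d/N&\text{for a count exposure,}\\[2pt] \ell_N\sqrt{d/N}&\text{for any exposure mapping.}\end{cases}$$

Probabilities include the $B$ draws. Part (a) uses the argument of Zhong (2024), which builds on Barber et al. (2021) and Guan (2024). Part (b) is the main result. Its constant does not depend on $\Theta$, and the potential outcomes may be arranged over the network in any way.

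### 3.3 Optimality

Let $N=n(d+1)$ with $n\ge2$, and consider a count exposure with a common set $E_i=E$. Under Assumption 2, $\varrho_{ij}$ takes a single value $\varrho$ for all pairs of neighbors in all $d$-regular networks on $N$ units. In the network of $n$ disjoint cliques, let $\psi$ be the probability that a given clique has no treated super-focal unit. For the majority rule with $p=1/2$, symmetry gives $\psi\ge1/2$.

**Theorem 2 (Lower Bounds).** *Suppose Assumptions 1–2 hold on the network of $n$ disjoint cliques, $0\in\Theta$, and $\alpha+\beta<1$. There are $c>0$ and $N_0$, depending only on $\alpha$ and $\beta$, such that the following holds for either norm, all $N\ge N_0$, and every possibly randomized level-$\alpha$ test of $H_0^\Theta$.*

*(a) The test has power below $1-\beta$ at some population with binary outcomes and $\Delta\ge c\,(n+N\varrho)^{-1/2}$.*

*(b) If $\psi>\alpha+\beta$, it also has power below $1-\beta$ at some population with binary outcomes and $\Delta\ge d/(2N)$.*

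Define the *minimax separation* $\delta_N^*$ as the infimum of those $\delta$ for which, on every $d$-regular network, some level-$\alpha$ test has power at least $1-\beta$ whenever the CvM distance satisfies $\Delta\ge\delta$.

**Corollary 1 (Minimax Rates).** *Let $N=n(d+1)\to\infty$ with $n\ge2$, where $d$ and $E$ may depend on $N$. Suppose Assumptions 1–3 hold with fixed $\zeta$ and $\eta$, $0\in\Theta$, and $\alpha+\beta<1$.*

*(i) If $\psi>\alpha+\beta$, and either $E$ is an interval or $\liminf\varrho>0$, then $\delta_N^*\asymp N^{-1/2}+d/N$.*

*(ii) If $\varrho=O(1/d)$, as when $E$ is the set of even integers, then $\delta_N^*\asymp\sqrt{d/N}$.*

*(iii) If $d\to\infty$ and $d=O(\sqrt N)$, then $\delta_N^*\asymp N^{-1/2}$ if and only if $\liminf\varrho>0$.*

*Procedure 1, with a sufficiently small fixed $q$, attains each of these rates.*

In case (i), testing is easier than estimation. To see this, let $y_i(0)=0$ and let $y_i(1)$ be constant within cliques, with values given by independent fair coins. On average $\psi n$ of the coins are unobserved. The posterior variance of $F_1(y)$, for $y\in[0,1)$, therefore has mean $\psi/(4n)$. Hence every estimator of $F_1$ has worst-case root mean squared error at least of order $\sqrt{d/N}$. At $d\asymp\sqrt N$ this is $N^{-1/4}$, while Procedure 1 detects departures of order $N^{-1/2}$.

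## 4 Implementation Guidelines

**Weights.** For a count exposure under Assumption 2,
$$\varrho_{ij}=\Pr(T_i\ne T_j)\,\Pr(K\in E_i,\ K+A_{ij}\in E_i),$$
where $K$ has the binomial or hypergeometric law of $T(\mathcal N_i\setminus\{j\})$ given $T_i\ne T_j$. Each entry of $G$ is obtained from a sum over at most four treatments and three counts. Alternatively, $\varrho_{ij}$ and $G$ can be simulated from draws independent of those in Procedure 1. Theorem 1(a) is unaffected, since its proof does not use their values.

**The maximum over $\tau$.** The KS statistic depends only on the ordering of $\mathbf r^\tau$. It changes only when $\tau$ equals the difference between a treated and a control outcome. The squared CvM statistic is
$$\sum_{i,j}G_{ij}\,a_ia_j\,\mu\big([\max(r_i^\tau,r_j^\tau),\infty)\big),$$
where $a_i=W_i(\mathbf t)w_i(\mathbf t')$ and $\mu$ is the uniform law on $[-1,2]$. This is piecewise linear in $\tau$, with $O(N^2)$ pieces. When $\Theta$ is an interval, the maximum can therefore be computed exactly, without a grid.

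## 5 Conclusion

Constant direct effects can be tested with finite-sample validity and minimax power. For threshold exposures, the worst-case cost of interference is an additive term $d/N$ in the detectable distance. The results concern rates: we have not optimized constants or assessed numerical performance, and the matching discards a constant fraction of the data. We leave open the sharp dependence on $\eta$, power under designs outside Assumption 2, and whether the logarithm is needed for the KS distance.

## Appendix: Lemmas and Main Proofs

In Lemmas 1–5, Assumptions 1–2 hold and $d\le N/4$, so that $N\ge4$. There, $C$ denotes constants depending only on $\zeta$ and $q$. We write $\nabla f(x)=f(x+1)-f(x)$.

Two units form a *discordant* couple if their treatments differ. We use the following consequence of exchangeability. Fix disjoint couples, and condition on the sum of treatments within each couple and on all remaining treatments. Then the orientations of the discordant couples are independent fair coins.

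**Lemma 1.** *(i) Let $V\sim\mathrm{Bin}(D,1/2)$ and $|f|\le1$. Then*
$$\max_x\Pr(V=x)\le\frac1{\sqrt{1+D}},\qquad|\mathbb E\nabla f(V)|\le\frac2{\sqrt{1+D}},\qquad|\mathbb E\nabla^2f(V)|\le\frac8{1+D}.$$
*(ii) If $D$ counts the discordant couples among $m$ disjoint couples, then $\mathbb E(1+D)^{-1}\le C/(1+m)$.*

*Proof.* (i) The first bound is the usual estimate of the central binomial coefficient. The second follows from summation by parts and unimodality. For the third, split $V$ into independent binomials with $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$ trials, and apply the second bound to each.

(ii) Let $m\ge1$. A couple is discordant with probability $\theta\ge2p(1-p)\ge\zeta$. Under the Bernoulli design the couples are independent. Under complete randomization with $N_1$ treated units,
$$\theta=\frac{2N_1(N-N_1)}{N(N-1)}.$$
Given that one couple is discordant, another is discordant with probability
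$$\frac{2(N_1-1)(N-N_1-1)}{(N-2)(N-3)}\le\theta\Big(1+\frac{20}N\Big).$$
In both designs, $\operatorname{Var}D\le m+20m^2/N\le11m$. Chebyshev's inequality gives $\Pr(D\le\zeta m/2)\le44/(\zeta^2m)$, and the claim follows. ∎

**Lemma 2 (Matching Bound).** *For every $I\subseteq\mathcal P$,*
$$\sum_{i,j\in I}\big|\mathbb E[W_i(\mathbf T)W_j(\mathbf T)]\big|\le\Lambda|I|,$$
*where $\Lambda=Cd$ for any exposure mapping and $\Lambda=C(1+\kappa)$ for a count exposure. Moreover, $N-|\mathcal P|\le2\kappa+1$.*

*Proof.* Any set of $m$ units contains at most $\kappa m$ inadmissible pairs. All pairs of unmatched units are inadmissible, so their number $m$ satisfies $\binom m2\le\kappa m$. This gives the last claim.

Each term of the sum is at most $q^{-2}$. Exchanging $T_i$ and $T_{i'}$ preserves the design and reverses the sign of $W_i$. Hence $\mathbb E[W_iW_j]=0$ whenever the exchange leaves $W_j$ unchanged. This is the case for $j\notin\{i,i'\}\cup\mathcal N_i\cup\mathcal N_{i'}$, which gives $\Lambda=Cd$.

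Now consider a count exposure, and put $M_i=\mathcal N_i\setminus\{i'\}$. Then
$$W_i=\varrho_{ii'}^{-1}(T_i-T_{i'})f_i(T(M_i)),\qquad f_i(x)=\mathbb I\{x\in E_i,\ x+A_{ii'}\in E_i\}.$$
Call units $i,j$ from different pairs *linked* if $j$ is adjacent to exactly one of $i,i'$, and $i$ is adjacent to exactly one of $j,j'$. By the exchange argument, units from different pairs contribute zero unless they are linked. We claim that for linked units
$$|\mathbb E[W_iW_j]|\le C\Big(\frac1{d_i}+\frac1{d_j}+\frac1{1+m_{ij}}\Big).\tag{1}$$

*Proof of (1).* Write $\{i,i'\}=\{u,u'\}$ with $u\in M_j$, and $\{j,j'\}=\{v,v'\}$ with $v\in M_i$. Partition
$$M_i\setminus\{v\}=Z_0\cup Z_1,\qquad M_j\setminus\{u\}=Z_0\cup Z_2,$$
where $Z_0$ is the intersection of the two sets. The sets $Z_0,Z_1,Z_2$ are disjoint and avoid $i,i',j,j'$. Since (1) is symmetric, we may assume $|Z_2|\ge|Z_1|$.

The three sets contain at most $2(d-1)$ units, and $N\ge4d$. So each of these units can be coupled with a distinct unit outside $Z_0\cup Z_1\cup Z_2\cup\{i,i',j,j'\}$. Condition on the sums within these couples, on $T_i+T_{i'}$ and $T_j+T_{j'}$, and on all remaining treatments.

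Let $D_s$ be the number of discordant couples that meet $Z_s$, and let $\nu_s=(1+D_s)^{-1/2}$. Up to known constants, the counts $T(Z_s)$ are independent variables $V_s\sim\mathrm{Bin}(D_s,1/2)$.

We have $W_iW_j=0$ unless both matched pairs are discordant. In that case $T_u$ and $T_v$ are further independent fair coins. Averaging over them shows that the conditional mean of $W_iW_j$ is $\pm\Gamma/(4\varrho_{ii'}\varrho_{jj'})$, where
$$\Gamma=\mathbb E\big[\nabla f(V_0+V_1)\,\nabla g(V_0+V_2)\big]$$
and $f,g$ are translates of $f_i,f_j$.

Put $\bar f(x)=\mathbb Ef(x+V_1)$ and $\bar g(x)=\mathbb Eg(x+V_2)$, so that $\Gamma=\mathbb E[\nabla\bar f(V_0)\nabla\bar g(V_0)]$. By Lemma 1(i),
$$|\bar f|\le1,\qquad|\nabla\bar f|\le2\nu_1,\qquad|\nabla\bar g|\le2\nu_2,\qquad|\nabla^2\bar g|\le8\nu_2^2 .$$
Thus $|\Gamma|\le4\nu_1\nu_2$. In addition,
$$\nabla\bar f(x)\nabla\bar g(x)=\nabla(\bar f\,\nabla\bar g)(x)-\bar f(x+1)\nabla^2\bar g(x).$$
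Applying Lemma 1(i) to $V_0$ gives $|\Gamma|\le4\nu_0\nu_2+8\nu_2^2$. Hence $|\Gamma|\le2\nu_s^2+10\nu_2^2$ for both $s=0$ and $s=1$. By Lemma 1(ii),
$$|\mathbb E[W_iW_j]|\le\frac C{1+\max(|Z_0|,|Z_1|)}+\frac C{1+|Z_2|}.$$
Finally, $|Z_0|+|Z_1|\ge d_i-2$ and $m_{ij}\le|Z_1|+|Z_2|+2\le2|Z_2|+2$. This proves (1).

*Summation.* The terms with $j\in\{i,i'\}$, or with $\{i,j\}$ inadmissible, contribute at most $C(1+\kappa)|I|$. Apply (1) to the remaining linked terms. A unit $i$ is linked to at most $2d_i$ units, because $j$ or $j'$ must be its neighbor. So the terms $1/d_i+1/d_j$ sum to at most $4|I|$.

Charge each remaining $\{i,j\}$ to the unit that was matched earlier, say $i$. When $i$ was matched, $j$ was still available and $\{i,j\}$ was admissible. Therefore $m_{ij}\ge m_{ii'}$. Also, $i$ is linked to at most $m_{ii'}$ units. The terms $1/(1+m_{ij})$ charged to $i$ thus sum to at most one. ∎

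The next lemma uses the classical Rademacher–Menshov argument in the KS case.

**Lemma 3.** *Fix numbers $|c_i|\le1/q$ and $t\in\{0,1\}$, and let $X(y)=\big(c_iW_i(\mathbf T)\,\mathbb I\{y_i(t)\le y\}\big)_{i\in\mathcal P}$. Then*
$$\mathbb E\sup_{\tau\in\mathbb R}\|X(\cdot+\tau)\|_G\le C\ell_N\sqrt{\Lambda N}.$$

*Proof.* For $I\subseteq\mathcal P$, let $X_I=(c_iW_i\,\mathbb I\{i\in I\})_i$. Since $|G_{ij}|\le q^{-2}$, Lemma 2 gives $\mathbb E|X_I|_G^2\le C\Lambda|I|$.

In the CvM case, $X$ vanishes on $(-\infty,0)$ and is constant on $[1,\infty)$. So for all $\tau$,
$$\|X(\cdot+\tau)\|_G^2\le\int_0^1|X(y)|_G^2\,dy+|X(1)|_G^2,$$
and the right side has mean at most $C\Lambda N$.

In the KS case, order the units by $y_i(t)$. For each $s=0,\dots,\lfloor\log_2N\rfloor$, cut the ordering into consecutive blocks of length $2^s$. Every initial segment is a disjoint union of blocks, at most one of each length. For each $s$,
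$$\mathbb E\max_I|X_I|_G\le\Big(\sum_I\mathbb E|X_I|_G^2\Big)^{1/2}\le C\sqrt{\Lambda N},$$
where $I$ ranges over the blocks of length $2^s$. Sum over $s$. ∎

The next inequality is of a known type (Madiman and Barron, 2007; Barthe et al., 2011). We include a proof that covers both designs.

**Lemma 4.** *Let $\lambda=6d/q^2$. For all $a\in\mathbb R^{\mathcal P}$, we have $\operatorname{Var}(\sum_ia_ih_i)\le\lambda\sum_ia_i^2$. Consequently, if $\Pr(\Omega)\ge\gamma$ and $x_i=\mathbb E[h_i\mid\Omega]$, then*
$$\sum_i(1-x_i)^2\le\frac\lambda\gamma,\qquad\Big|\sum_ia_ix_i\Big|\le\frac{|a|_G}{\sqrt\gamma},\qquad\Big|\sum_ia_i\Big|\le|a|_G.\tag{2}$$

*Proof.* Define orthogonal projections $Q_e$ on $L^2(\mathbf T,\mathbf T')$ as follows. For the Bernoulli design, $Q_e=\mathrm{Id}-\mathbb E_e$, where $\mathbb E_e$ integrates out one of the $2N$ coordinates. For complete randomization, $Q_e=(\mathrm{Id}-\sigma_e)/2$, where $\sigma_e$ transposes two coordinates of $\mathbf T$ or two coordinates of $\mathbf T'$.

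In both cases $\mathcal L=\sum_eQ_e$ commutes with every $Q_e$. In the second case this holds because the sum of all transpositions is invariant under conjugation. The kernel of $\mathcal L$ consists of the constants. The variable $h_i$ depends only on coordinates in $\{i,i'\}\cup\mathcal N_i$. So for each $e$, we have $Q_eh_i\ne0$ for at most $2(d+2)\le6d$ indices $i$.

Let $\varphi_i$ be the projection of $a_ih_i$ on the eigenspace of $\mathcal L$ with eigenvalue $\mu>0$. By commutation, $Q_eh_i=0$ implies $Q_e\varphi_i=0$. The Cauchy–Schwarz inequality gives
$$\mu\,\mathbb E\Big(\sum_i\varphi_i\Big)^2=\sum_e\mathbb E\Big(\sum_iQ_e\varphi_i\Big)^2\le6d\sum_{e,i}\mathbb E(Q_e\varphi_i)^2=6d\,\mu\sum_i\mathbb E\varphi_i^2 .$$
Divide by $\mu$, sum over the eigenvalues, and use $\operatorname{Var}h_i\le q^{-2}$. This proves the variance bound.

For any random variable $X$, we have $|\mathbb E[X\mid\Omega]|\le(\mathbb EX^2/\gamma)^{1/2}$. Recall that $\mathbb Eh_i=1$. Taking $X=\sum_i(x_i-1)(h_i-1)$ gives the first bound in (2). Taking $X=\sum_ia_ih_i$, for which $\mathbb EX^2=|a|_G^2$, gives the second. The third is the second applied to the sure event. ∎

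Define
$$b_i^\tau(y)=\mathbb I\{y_i(1)\le y+\tau\}-\mathbb I\{y_i(0)\le y\},\qquad S_\tau=\big\|(h_ib_i^\tau)_{i\in\mathcal P}\big\|_G .$$
Note that $|b_i^\tau|\le1$ and that $b_i^\tau(y)$ is nondecreasing in $\tau$.

**Lemma 5 (No Cancellation).** *Suppose the event $\Omega=\{S_\tau\le R\text{ for some }\tau\in\Theta\}$ has probability at least $3\gamma>0$. Then there is a nonrandom $s\in\Theta$ such that*
$$\Big\|\sum_{i\in\mathcal P}b_i^s\Big\|\le\frac{7R}{\sqrt\gamma}+\frac{4\lambda}\gamma .$$

*Proof.* The sample space of $(\mathbf T,\mathbf T')$ is finite. At each point of $\Omega$, choose $\hat\tau\in\Theta$ with $S_{\hat\tau}\le R$. Let $s\le s'$ be the lower $1/3$ and $2/3$ quantiles of $\hat\tau$ given $\Omega$. Both lie in $\Theta$. The events
$$\Omega_-=\Omega\cap\{\hat\tau\le s\},\qquad\Omega_0=\Omega\cap\{s\le\hat\tau\le s'\},\qquad\Omega_+=\Omega\cap\{\hat\tau\ge s'\}$$
each have probability at least $\gamma$. For $e\in\{-,0,+\}$, put
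$$x_i^e=\mathbb E[h_i\mid\Omega_e]\ge0,\qquad a_i^e(y)=\mathbb E[h_ib_i^{\hat\tau}(y)\mid\Omega_e].$$
Convexity of the seminorm gives $\|a^e\|_G\le R$. Monotonicity in $\tau$ gives, at every $y$,
$$a_i^-\le x_i^-b_i^s,\qquad x_i^0b_i^s\le a_i^0\le x_i^0b_i^{s'},\qquad x_i^+b_i^{s'}\le a_i^+ .\tag{3}$$

We first bound the sum of $c_i=b_i^{s'}-b_i^s$, which takes values in $\{0,1\}$. By (3) and (2), at every $y$,
$$\sum_ic_ix_i^-x_i^+\le\sum_ia_i^+x_i^--\sum_ia_i^-x_i^+\le\frac{|a^+|_G+|a^-|_G}{\sqrt\gamma}.$$
For all real $x$ and $x'$,
$$2xx'+(1-x)^2+(1-x')^2=1+(x+x'-1)^2\ge1 .$$
Apply this to $(x_i^-,x_i^+)$, multiply by $c_i$, sum over $i$, and use (2). Both norms are monotone and satisfy $\|1\|=1$. Hence
$$\Big\|\sum_ic_i\Big\|\le\frac{4R}{\sqrt\gamma}+\frac{2\lambda}\gamma.\tag{4}$$

Next write $x_i=x_i^0$. Since $1=(1-x_i)^2+x_i(2-x_i)$,
$$\sum_ib_i^s=\sum_ib_i^s(1-x_i)^2+\sum_ia_i^0(2-x_i)+\sum_i(x_ib_i^s-a_i^0)(2-x_i).$$
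By (2), the first sum is at most $\lambda/\gamma$ in absolute value, and the second is at most $3|a^0|_G/\sqrt\gamma$. By (3), $|x_ib_i^s-a_i^0|\le x_ic_i$. Also $x_i|2-x_i|\le1+(1-x_i)^2$. So the third sum is at most $\sum_ic_i+\lambda/\gamma$ in absolute value. Take norms and apply (4). ∎

### Proof of Proposition 1

Condition on the treatments in $\mathcal N_i$. Under complete randomization, at least $\zeta N/2$ treated units and $\zeta N/2$ controls remain. So under either design, $T_i=0$ has conditional probability at least $\zeta/2$. For a non-neighbor $j$, the event $T_i\ne T_j$ has conditional probability at least $\zeta^2/2$, and exchanging $T_i$ and $T_j$ does not change $\pi_i$. Thus $\varrho_{ij}\ge\zeta^2\eta/2\ge q$.

Now let $E_i$ be an interval, $j\in\mathcal N_i$, and $K=T(\mathcal N_i)$. Consider only assignments with $T_i=0$ and $T_j=1$. Since $\Pr(T_j=1\mid K)=K/d_i$,
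$$\varrho_{ij}\ge\frac\zeta2\,\mathbb E\Big[\frac K{d_i}\,\mathbb I\{K-1,K\in E_i\}\Big]\ge\frac{\zeta^2}4\Big(\eta-\Pr(K=\min E_i)-\Pr(K<\zeta d_i/2)\Big).$$
As $\operatorname{Var}K\le d_i/4$, the last probability is at most $1/(\zeta^2d_i)$. Couple each neighbor of $i$ with a distinct unit outside $\mathcal N_i$. Lemma 1 and Jensen's inequality then give $\max_x\Pr(K=x)\le Cd_i^{-1/2}$, with $C$ depending only on $\zeta$.

Hence there is $\kappa_0(\zeta,\eta)$ such that $\varrho_{ij}\ge\zeta^2\eta/8$ for all $j\ne i$ whenever $d_i>\kappa_0$. A unit with $d_i\le\kappa_0$ has at most $\kappa_0$ exceptions. So $\kappa\le\kappa_0$. ∎

### Proof of Theorem 1

*(a)* Let $\tau\in\Theta$ be the true effect, and put $\mathbf T^{(0)}=\mathbf T^{obs}$. On $\mathcal S(\mathbf T^{obs})$ we have $r_i^\tau=y_i(0)$. So $\mathbf r^\tau$ may be replaced in $L(\tau)$ by the fixed vector $\mathbf y(0)$. For $a,b\in\{0,\dots,B\}$, let
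$$z_{ab}=z(\mathbf T^{(a)},\mathbf T^{(b)};\mathbf y(0)),\qquad L_a=\sum_{b\ne a}\mathbb I\{z_{ba}\ge z_{ab}\}.$$
The variables $L_0,\dots,L_B$ are exchangeable, and $L_0=L(\tau)$.

Let $J=\{a:1+2L_a\le\alpha(B+1)\}$. Each pair in $J$ contributes at least one to $\sum_{a\in J}L_a$. Therefore
$$|J|^2=|J|+2\binom{|J|}2\le\sum_{a\in J}(1+2L_a)\le\alpha(B+1)|J| .$$
It follows that $\Pr(pval\le\alpha)\le\Pr(0\in J)=\mathbb E|J|/(B+1)\le\alpha$.

*(b)* We have $\Delta\le1$ and $\delta_N\ge d/N$. If $d>\zeta N/2$, the claim is vacuous for $C\ge2/\zeta$. So assume $d\le\zeta N/2\le N/4$.

Write $\mathbf T=\mathbf T^{obs}$, and let $\mathbf T'$ be an independent draw. If $h_i>0$, then $Y_i^{obs}=y_i(T_i)$. Checking the two values of $T_i$ gives
$$W_i(\mathbf T)w_i(\mathbf T')\mathbb I\{r_i^\tau\le y\}=\tfrac12h_ib_i^\tau(y)+\tfrac12\sum_{t=0}^1W_i(\mathbf T)w_i(\mathbf T')\,\mathbb I\{y_i(t)\le y+t\tau\},$$
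$$W_i(\mathbf T')w_i(\mathbf T)\mathbb I\{r_i^\tau\le y\}=\sum_{t=0}^1W_i(\mathbf T')w_i(\mathbf T)\,\mathbb I\{T_i=t\}\,\mathbb I\{y_i(t)\le y+t\tau\}.$$
Lemma 3 applies to each term of the first sum given $\mathbf T'$, and to each term of the second sum given $\mathbf T$. So there is a random variable $\mathcal E\ge0$, free of $\tau$, with $\mathbb E\mathcal E\le C_1\ell_N\sqrt{\Lambda N}$ and
$$z(\mathbf T,\mathbf T';\mathbf r^\tau)-z(\mathbf T',\mathbf T;\mathbf r^\tau)\ge\tfrac12(S_\tau-\mathcal E)\qquad\text{for all }\tau.\tag{5}$$

Put $\gamma=\alpha\beta/16$ and $R=C_1\ell_N\sqrt{\Lambda N}/\gamma$. Markov's inequality gives $\Pr(\mathcal E>R)\le\gamma$. By Lemma 2, Proposition 1 and $1+\kappa\le N$, the hypothesis $\Delta\ge C\delta_N$ with $C$ large implies, in each of the three cases,
$$N\Delta>\frac{7R}{\sqrt\gamma}+\frac{4\lambda}\gamma+2\kappa+1 .$$
At most $2\kappa+1$ units are unmatched, so $\|\sum_{i\in\mathcal P}b_i^s\|\ge N\Delta-2\kappa-1$ for every $s\in\Theta$. Lemma 5 then forces $\Pr(S_\tau\le R\text{ for some }\tau\in\Theta)<3\gamma$.

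Call $(\mathbf T,\mathbf T')$ *bad* if the left side of (5) is at most zero for some $\tau\in\Theta$. We have shown that this has probability at most $4\gamma$. Let $L^*$ count the bad pairs among $(\mathbf T^{obs},\mathbf T^{(b)})$, $b=1,\dots,B$. Then $L(\tau)\le L^*$ for all $\tau\in\Theta$, so $pval\le\alpha/2+2L^*/B$. By Markov's inequality,
$$\Pr(pval>\alpha)\le\Pr(L^*/B>\alpha/4)\le16\gamma/\alpha=\beta.\qquad∎$$

### Proof of Theorem 2

Set all potential outcomes at exposures other than $\pi_k$ to zero. For binary outcomes, let $\bar y_t=N^{-1}\sum_iy_i(t)$. On $[0,1)$ we have $F_0=1-\bar y_0$, while every shift of $F_1$ takes values in $\{0,1-\bar y_1,1\}$. So for either norm and every $\Theta$,
$$\Delta\ge\min\{\bar y_0,\ 1-\bar y_0,\ |\bar y_1-\bar y_0|\}/\sqrt3 .\tag{6}$$

*(a)* We use Le Cam's mixture method. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We need the following standard facts. The metric $H$ dominates total variation and does not increase when variables are discarded. Its square is subadditive over products. If two laws share a marginal, then $H^2$ is the average of its conditional values. In this proof, $C$ denotes absolute constants.

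Fix a Lipschitz function $\varphi\ge0$ on $\mathbb R$, supported on $[1/4,1/2]$, with $\int\varphi^2=1$. Draw $\vartheta$ from the density $\varphi^2$, independently for each clique, and draw independent uniform variables $U_i$ on $[0,1]$. For $\xi\in[0,1/4]$, set
$$y_i(0)=\mathbb I\{U_i\le\vartheta\},\qquad y_i(1)=\mathbb I\{U_i\le\vartheta+\xi\},$$
where $\vartheta$ belongs to the clique of $i$. Let $P_\xi$ be the resulting law of the data. When $\xi=0$ the null always holds, so the test rejects with probability at most $\alpha$ under $P_0$.

Condition on $\mathbf T^{obs}$, and consider a clique with $k_1$ treated and $k_0$ control super-focal units. Two Bernoulli laws with parameters in $[1/4,3/4]$ at distance $\xi$ have $H^2\le2\xi^2$. We bound the distance between the clique's data under $P_0$ and $P_\xi$ in two ways.

First, reveal the success probability $\vartheta$ of the controls. This gives $H^2\le2k_1\xi^2$.

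Second, reveal instead the success probability of the treated units. Pass from $P_0$ to $P_\xi$ in two steps. Shift the density of the common success probability by $\xi$, at cost $\int(\varphi(x)-\varphi(x-\xi))^2dx\le C\xi^2$. Then lower the success probability of the controls by $\xi$, at cost at most $2k_0\xi^2$. The triangle inequality gives $H^2\le C(1+k_0)\xi^2$.

Together, $H^2\le C\xi^2(1+\min(k_0,k_1))$ for this clique.

Suppose $k_0,k_1\ge1$, and let $K$ be the number treated in the clique. Then $K-1,K\in E$, so $k_0+k_1=d+1$. Moreover, all $2k_0k_1$ ordered discordant pairs satisfy the event that defines $\varrho_{ij}$. Hence $\mathbb E[2k_0k_1]\le d(d+1)\varrho$. Since $\min(k_0,k_1)\le2k_0k_1/(d+1)$, we get $\mathbb E\min(k_0,k_1)\le d\varrho$. Cliques are independent given the assignment, so
$$H^2(P_0,P_\xi)\le C\xi^2(n+N\varrho).$$

Let $\varepsilon=(1-\alpha-\beta)/3$ and $\xi=c_0(n+N\varrho)^{-1/2}$, with $c_0\le1/4$ so small that $H(P_0,P_\xi)\le\varepsilon$. The test then rejects with probability at most $\alpha+\varepsilon$ under $P_\xi$.

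Now $N(\bar y_1-\bar y_0)\sim\mathrm{Bin}(N,\xi)$ and $N\xi\ge c_0\sqrt{N/2}$. Given the $\vartheta$'s, $\bar y_0$ has mean in $[1/4,1/2]$ and variance at most $1/(4N)$. By Chebyshev's inequality, for $N\ge N_0$, with probability at least $1-\varepsilon$ we have $\bar y_1-\bar y_0\ge\xi/2$ and $\bar y_0\in[1/8,5/8]$. On this event (6) gives $\Delta\ge\xi/4$.

If the power were at least $1-\beta$ at all such populations, the rejection probability under $P_\xi$ would be at least $1-\beta-\varepsilon=\alpha+2\varepsilon$. This is a contradiction.

*(b)* In the null population, let $y_i(0)=y_i(1)=1$ on the second clique and let all other outcomes be zero. In the alternative, also set $y_i(1)=1$ on the first clique. By (6), the alternative has $\Delta\ge1/(\sqrt3\,n)\ge d/(2N)$. The two populations give the same data whenever the first clique has no treated super-focal unit. So the power is at most $\alpha+1-\psi<1-\beta$. ∎

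### Proof of Corollary 1

The upper bounds follow from Theorem 1. When $\liminf\varrho>0$, choose $q\le\min(\varrho,\zeta^2\eta/8)$ for all large $N$. Proposition 1 then gives $\kappa=0$ if $d\le\zeta N/2$, and for larger $d$ the bound is trivial because $\Delta\le1$.

Theorem 2(a) gives
$$\delta_N^*\ge\frac{c}{\sqrt N}\Big(\varrho+\frac1{d+1}\Big)^{-1/2}.$$
This is always at least of order $N^{-1/2}$, which together with Theorem 2(b) proves (i). It is of order $\sqrt{d/N}$ when $\varrho=O(1/d)$, which proves (ii). If $d\to\infty$ and $\varrho\to0$ along a subsequence, then $\sqrt N\,\delta_N^*\to\infty$ along that subsequence, which proves (iii). ∎
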